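\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\begin{document}
\title{Non-adaptive Quantitative Group Testing with Adversarial Noise: Attaining the Exact Minimax Error in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $n$ bits from $s$ non-adaptive counting measurements, each perturbed adversarially by at most $d=\Theta(n^\delta)$, where $0<\delta<1/2$. Li and Wang showed that $\Theta(\frac{1}{1-2\delta}\frac{n}{\log n})$ measurements are needed to make at most $n^\kappa$ errors when $2\delta\le\kappa<1$, and gave an efficient scheme that makes $O(d^2)$ errors at best. We determine the minimax number of errors, including its leading constant, and attain it efficiently. Let $s_0=\frac{2}{1-2\delta}\frac{n}{\log_2 n}$. With $\alpha s_0$ measurements and $\alpha<1$, the minimax error is $(\frac{1-\alpha}{2}+o(1))n$. For every polynomial budget $s\ge(1+\epsilon)s_0$, it is $(8+o(1))d^2/\ln(s/d^2)$. Our main result is a deterministic polynomial-time design, with a polynomial-time decoder, that comes within a factor $1+\epsilon$ of the latter value on every data vector and every perturbation. The decoder uses randomness only in a final rounding step, and a deterministic version loses a factor of two. The design reduces decoding to problems of logarithmic dimension, in which the center of the set of consistent solutions can be found by enumeration.
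\end{abstract}

\section{Introduction}

In quantitative group testing (QGT), a test reports how many defective items a chosen pool contains. When the reports are exact, $(2+o(1))n/\log_2 n$ non-adaptive tests are necessary and sufficient to classify $n$ items \cite{ER,Lindstrom,CM}. When an adversary may shift every report by up to $d$, some items must be misclassified. This model underlies reconstruction attacks on statistical databases \cite{DN,DY}, and the question is how the number of errors trades against the number of tests.

For $d=n^\delta$ and a tolerance of $n^\kappa$ errors, Chen and Wang \cite{CW} showed that the number of tests is $\Theta(n/\log n)$ if $2\delta\le\kappa<1$ and is superpolynomial if $\kappa<2\delta$. The main theorem of Li and Wang \cite{LW} places it, in the first regime, between $\frac{2}{1-2\delta}\frac{n}{\log n}$ and $\frac{8}{1-2\delta}\frac{n}{\log n}$. They also give an explicit design with $48$ in place of $8$, together with an $n^{1+o(1)}$-time decoder whose guarantee at $\kappa=2\delta$ is $O(d^2)$ errors. These results do not say how few errors are possible with this many tests, or whether an efficient algorithm can make that few.

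We answer both questions. Put
\begin{equation}\label{eq:s0ks}
s_0=\frac{2}{1-2\delta}\,\frac{n}{\log_2 n},\qquad k_s=\frac{8d^2}{\ln(s/d^2)}.
\end{equation}
Our main contribution is algorithmic. For every polynomial budget $s\ge(1+\epsilon)s_0$, we give an explicit design and a polynomial-time decoder that makes at most $(1+\epsilon)k_s$ errors. Our second contribution is a converse: no design and no decoder, even a randomized one of unlimited complexity, can guarantee $(1-\epsilon)k_s$ errors. With fewer than $(1-\epsilon)s_0$ tests, a linear number of errors is unavoidable. One efficient scheme is therefore optimal to first order both in the number of tests and in the number of errors.

Two obstacles stand between $O(d^2)$ errors and $k_s$ errors. The first concerns the design. Hadamard matrices preserve energy, so they expose a difference of weight $k$ at amplitude $\sqrt k$. We need amplitude $\sqrt{2k\ln(s/k)}$, which is a large deviation, and we need it from an explicit matrix for every difference at once. The second concerns the decoder. Even if the linear programming relaxation has squared diameter $k$, rounding one of its points only guarantees $4k$ errors. We recover one factor of two by moving to the center of the feasible set, using Jung's theorem, and the other by a quadratic randomized rounding. No efficient way to find the center of a general polytope is known. Our design is made of overlapping \emph{windows} of dimension $O(\log n)$, and we find a center in each window separately.

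The converse also needs more than a confusable pair. Two data vectors at distance $k$ force only $k/2$ errors on a decoder. We show that every design confuses an entire simplex code of distance about $k_s$, which forces about $k_s$ errors.

\subsection*{Related Works}

To our knowledge, \cite{LW} is the strongest published result for this noise model. The recent work \cite{LSLM} treats random noise, and \cite{Bshouty12,EMP} allow a limited number of arbitrarily wrong reports. Linear programming and Hadamard decoders that make $O(d^2)$ errors appear in \cite{DMT,DY}. Reconstruction from approximate queries in geometric settings is studied in \cite{MN25,FMN}, and \cite{MN25} describes the optimal error through the Chebyshev radius.

Several of our ingredients come from earlier work. The first stage modifies the designs of Lindstr\"om and of Cantor and Mills \cite{Lindstrom,CM}, in the Fourier form used by Bshouty \cite{Bshouty09}. Composing a lossless expander with a Hadamard matrix is the embedding method of Li and Wang \cite{LW}. Our second stage is that design, decoded by the bit-flipping algorithm of Sipser and Spielman \cite{SS,Spielman}. Our third stage keeps the embedding and replaces the Hadamard matrix. Searching exhaustively for an inner object of logarithmic size goes back to concatenated codes \cite{Forney}. Rabani and Shpilka \cite{RS} construct explicit sign vectors of which one has correlation $c\sqrt{n\log n}$ with any given sign vector, but their family has polynomial size, whereas we need the optimal exponent and a decoder. The link between reconstruction and discrepancy is developed in \cite{MuN}. Our converse uses exponential potentials and movement orthogonal to tight constraints, as is common in work following Spencer's theorem \cite{Spencer,LM,PV}.

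Section~\ref{sec:problem} formulates the problem and states the results. Section~\ref{sec:design} gives the design and its decoders. Section~\ref{sec:limits} proves the fundamental limits, and Section~\ref{sec:end} discusses what remains open.

\section{The Problem and Its Fundamental Limits}\label{sec:problem}

\subsection{Problem formulation}

Throughout, $\delta\in(0,1/2)$ is fixed, $d=\Theta(n^\delta)$, $\log$ has base two, and $n\to\infty$. The problem has three elements.
\begin{enumerate}
\item The \emph{data vector} is an arbitrary $\bm x\in\{0,1\}^n$.
\item A \emph{pooling matrix} $\mb R\in\{0,1\}^{s\times n}$ produces the outcomes $\bm y=\mb R\bm x+\bm e$. The perturbation $\bm e$ is arbitrary subject to $\norm{\bm e}_\infty\le d$.
\item A \emph{decoder} maps $\bm y$ to $\hat{\bm x}\in\{0,1\}^n$ and makes $\norm{\hat{\bm x}-\bm x}_0$ errors. If it is randomized, its coins are tossed after $\bm x$ and $\bm e$ have been chosen.
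\end{enumerate}

\begin{definition}
The \emph{minimax error} $e^*(n,s,d)$ is the infimum, over pooling matrices with at most $s$ rows and over randomized decoders, of $\sup_{\bm x,\bm e}\E\norm{\hat{\bm x}-\bm x}_0$. Restricting to deterministic decoders defines $e^*_{\det}(n,s,d)$.
\end{definition}

\begin{definition}[\cite{LW}]
A pooling matrix is \emph{$(n,k,d)$-detecting} if $\norm{\mb R(\bm x-\bm x')}_\infty>2d$ for all data vectors with $\norm{\bm x-\bm x'}_0>k$. The least number of rows of such a matrix is $s^*(n,k,d)$.
\end{definition}

With a detecting matrix, any data vector consistent with $\bm y$ has at most $k$ errors. The definition gives no efficient way to find one.

\subsection{Fundamental limits}

\begin{theorem}\label{thm:limit}
Let $1\le s\le n^{O(1)}$ and $s/s_0\to\alpha\in[0,\infty]$. Then $e^*(n,s,d)$ and $e^*_{\det}(n,s,d)$ both equal
\[
\begin{cases}
\big(\frac{1-\alpha}{2}+o(1)\big)n,&\alpha<1,\\[1ex]
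(1+o(1))\,k_s,&\alpha>1.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Since $e^*\le e^*_{\det}$, it suffices to combine the following two lemmas, which are proved in Section~\ref{sec:limits}. Both assume the hypotheses of the theorem.

\begin{lemma}[Achievability]\label{lem:ach}
If $\alpha<1$, then $e^*_{\det}\le(\frac{1-\alpha}2+o(1))n$. If $\alpha>1$, then $e^*_{\det}\le(1+o(1))k_s$.
\end{lemma}

\begin{lemma}[Converse]\label{lem:conv}
If $\alpha<1$, then $e^*\ge(\frac{1-\alpha}2-o(1))n$, and no matrix with $s$ rows is $(n,(1-\alpha-\epsilon)n,d)$-detecting. If $\alpha>1$, then $e^*\ge(1-o(1))k_s$, and no matrix with $s$ rows is $(n,(1-\epsilon)k_s,d)$-detecting. Here $\epsilon>0$ is fixed and $n$ is large.
\end{lemma}
\end{IEEEproof}

Our main theorem attains this limit efficiently. It is proved in Section~\ref{sec:design}.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$ and $\nu>1$. For all large $n$ and all $(1+\epsilon)s_0\le s\le n^\nu$, a deterministic polynomial-time algorithm constructs a pooling matrix with at most $s$ rows and the following properties.
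\begin{enumerate}
\item It is $(n,(1+\epsilon)k_s,d)$-detecting.
\item For every $\bm x$ and $\bm e$, a randomized polynomial-time decoder makes at most $(1+\epsilon)k_s$ errors, both in expectation and with probability $1-\e^{-\Omega(k_s)}$.
\item A deterministic polynomial-time decoder makes at most $(2+\epsilon)k_s$ errors. A deterministic decoder running in time $n\polylog n$ makes $O(d^2)$ errors.
\end{enumerate}
The degrees of the polynomials depend on $\delta$, $\epsilon$ and $\nu$.
\end{theorem}

In the language of \cite{LW}, part 1 and Lemma~\ref{lem:conv} give the following.

\begin{corollary}\label{cor}
Let $c^*=8/(1-2\delta)$, and let $c>0$ be fixed.
\begin{enumerate}
\item If $c>c^*$ and $cd^2/\ln n\le k=o(n)$, then $s^*(n,k,d)=(1+o(1))s_0$. In particular, this holds for $k=n^\kappa$ whenever $2\delta\le\kappa<1$.
\item If $c<c^*$ and $k=cd^2/\ln n$, then $s^*(n,k,d)=n^{2\delta+8/c+o(1)}$.
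\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For part 1, take $s=(1\pm\epsilon)s_0$ and note that $k_s=(c^*+o(1))d^2/\ln n$. For part 2, take $s=n^{2\delta+8/c\pm\epsilon}$ and note that $2\delta+8/c>1$. In both cases let $\epsilon\to0$.
\end{IEEEproof}

\section{Explicit Construction of an Optimal Non-Adaptive Pooling}\label{sec:design}

The pooling matrix is a stack of three matrices $\mb R_1,\mb R_2,\mb R_3$. They bring the number of errors down to $n^{1-\Omega(1)}$, to $O(d^2)$, and to $(1+\epsilon)k_s$, in that order.

We may assume that $d$ and the outcomes are integers, by rounding the outcomes and replacing $d$ with $\lceil d\rceil$. A \emph{signed matrix} has entries in $\{0,\pm1\}$. Pooling the positive and the negative part of each row separately measures it with noise at most $2d$, at the cost of two pools per row. We write $\mb H_M$ for the Sylvester--Hadamard matrix of order $M$.

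We use the expanders of Guruswami, Umans and Vadhan \cite[Theorem 3.5]{GUV}. For fixed $\zeta>0$, any $K\le n$ and any $\gamma\in(0,1)$, they give explicit maps $\pi_1,\dots,\pi_D:[n]\to[M]$ with
\[
D\le(\gamma^{-1}\log n)^{O(1)},\qquad M\le D^2K^{1+\zeta},
\]
such that $\sum_i|\pi_i(U)|\ge(1-\gamma)D|U|$ whenever $|U|\le K$. We call the fibers of $\pi_i$ the \emph{buckets} of layer $i$. A bucket that meets $U$ more than once meets it at least twice, so for $|U|\le K$,
\begin{equation}\label{eq:alone}
\frac1D\sum_{i=1}^D\big|\{j\in U:\ j\text{ shares its bucket in layer $i$ with another item of }U\}\big|\le2\gamma|U|.
\end{equation}

\subsection{A basic construction with the optimal number of pools}

Classical detecting matrices store several bits in each Fourier coefficient and are decoded by successive cancellation, so one corrupted coefficient can spoil many others. We use an error-correcting code to move the interference to frequencies that carry no data.

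\begin{lemma}\label{lem:stage1}
Fix $0<\beta<1/2-\delta$ and let $L=\lfloor(1/2-\delta-\beta)\log n\rfloor$. One can construct in polynomial time a pooling matrix $\mb R_1$ with $(1+o(1))n/L$ rows, whose outcomes can be decoded in time $n\polylog n$ with at most $n^{1-2\beta+o(1)}$ errors.
\end{lemma}
\begin{IEEEproof}
Let $a=\lfloor\log n-2\log\log n\rfloor$, $w=\lceil a^{2/3}\rceil$ and $\ell=\lfloor a/2-w\rfloor$. Let $\mc S$ be the set of vectors in $\F_2^a$ whose weight lies strictly between $a/2-w$ and $a/2+w$. Then $|\mc S|=(1-o(1))2^a$. The greedy Gilbert--Varshamov procedure finds, in time $2^{O(\ell)}$, a binary linear code of length $\ell$, distance at least $2w$, and dimension at least $\ell-2w\log a\ge L$. Fix a basis of this code.

For $S\in\mc S$, write the codewords on the first $\ell$ positions of the support of $S$. For $j\in[L]$, let $V_{S,j}$ be the span of $S$ and the first $j-1$ basis words. It has dimension $j$, because $S$ has weight greater than $\ell$. A codeword has weight at most $a/2-w$. The sum of $S$ and a nonzero codeword has weight less than $a/2+w-2w$. Hence
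\begin{equation}\label{eq:diag}
V_{S,j}\cap\mc S=\{S\}.
\end{equation}

Consider the matrix with rows indexed by $\F_2^a$ whose column $(S,j)$ is the indicator of $V_{S,j}^\perp$. Under the transform $\hat f(S)=2^{-a}\sum_vf(v)(-1)^{S\cdot v}$, this column becomes $2^{-j}$ times the indicator of $V_{S,j}$. By \eqref{eq:diag} and Parseval's identity,
\[
\hat y(S)=\sum_{j=1}^L2^{-j}x_{S,j}+\hat e(S)\quad(S\in\mc S),\qquad\sum_S\hat e(S)^2\le d^2.
\]
Rounding $2^L\hat y(S)$ gives all $L$ bits $x_{S,j}$ unless $|\hat e(S)|\ge2^{-L-1}$, which happens for at most $4^{L+1}d^2$ frequencies.

Let $\mb R_1$ be block diagonal with $\lceil n/(L|\mc S|)\rceil=O(\log n)$ copies of this matrix, with surplus columns deleted. It has $(1+o(1))n/L$ rows. One fast Hadamard transform per copy decodes it, with $O(L4^Ld^2\log n)\le n^{1-2\beta+o(1)}$ errors.
\end{IEEEproof}

\subsection{Reducing the number of errors to $O(d^2)$}

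\begin{lemma}\label{lem:stage2}
One can construct in polynomial time a pooling matrix $\mb R_2$ with $o(n/\log n)$ rows, such that the outcomes of $\mb R_1$ and $\mb R_2$ can be decoded deterministically in time $n\polylog n$ with at most $64d^2$ errors.
\end{lemma}
\begin{IEEEproof}
Take the expander with $K=\lceil n^{1-\beta}\rceil$, $\gamma=1/24$ and $\zeta=\beta$. Split its buckets so that each has at most $\lceil n/K\rceil$ items. This preserves expansion and adds at most $K$ buckets per layer. Add empty buckets so that each layer has $M\le n^{1-\beta^2+o(1)}$ buckets, with $M$ a power of two. Let $\mb B_i$ be the bucket--item incidence matrix of layer $i$. The matrix $\mb R_2$ measures the signed matrices $\mb H_M\mb B_i$, and has $2DM=o(n/\log n)$ rows.

Inverting $\mb H_M$ gives $\mb B_i\bm x$ up to an error of squared Euclidean norm at most $4d^2$. After rounding, at most $E=16d^2$ bucket counts in each layer are wrong.

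Start from the estimate of Lemma~\ref{lem:stage1}, and let $e_0$ be its number of errors. Call a bucket \emph{unsatisfied} if its rounded count and its count under the current estimate differ in parity. As long as some item lies in at least $2D/3$ unsatisfied buckets, flip that item. Initially at most $D(e_0+E)$ buckets are unsatisfied, and each flip lowers this number by at least $D/3$. So there are at most $3(e_0+E)$ flips, and the final set $U$ of wrong items has size at most $4e_0+3E\le K$.

A bucket with a correct count and exactly one item of $U$ is unsatisfied. By \eqref{eq:alone} and the stopping rule,
\[
(1-2\gamma)D|U|-DE\le\tfrac23D|U|,
\]
which gives $|U|\le4E$. Each flip updates $O(Dn/K)$ counters, so the total time is $n\polylog n$.
\end{IEEEproof}

\subsection{A sensing matrix with the optimal gain}\label{sec:sensing}

We now construct the replacement for the Hadamard matrix. Fix $\eta\le1/100$ with $1/\eta$ an integer. Implied constants in this subsection and the next may depend on $\eta$. The matrix acts on arrays $\bm u=(\bm u_1,\dots,\bm u_r)$ with $\bm u_c\in\R^M$. We call the indices $c\in[r]$ \emph{cells}.

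\begin{theorem}\label{thm:sensing}
Let $r$ be sufficiently large, $\Lambda=\eta^4r/2$, and $M$ a power of four. One can construct deterministically, in time $(M2^r)^{O(1)}$, a signed matrix $\mb G$ with $rM$ columns and $O(rM\e^{\Lambda})$ rows such that the following hold for all real $\bm u$ and all $T>0$, with $k=T^2/(2\Lambda)$.
\begin{enumerate}
\item If $\norm{\mb G\bm u}_\infty\le T$, there is a set $\mc B$ of at most $\eta r$ cells such that
\[
\textstyle\sum_{c\notin\mc B}\norm{\bm u_c}_2^2\le(1+17\eta)k.
\]
\item Given $T$ and $\bm y$ with $\norm{\bm y-\mb G\bm u}_\infty\le T/2$, a deterministic algorithm finds $\hat{\bm u}$, in time polynomial in $M$, $2^r$ and the input length, such that for some set $\mc B$ of at most $\eta r$ cells,
\[
\textstyle\sum_{c\notin\mc B}\norm{\hat{\bm u}_c-\bm u_c}_2^2\le(1+17\eta)k/2.
\]
\end{enumerate}
\end{theorem}

The algorithm does not need to identify $\mc B$. By rescaling $\bm u$ and $\bm y$, we assume from now on that
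\[
T=\eta^2r,\qquad k=r,\qquad\Lambda=\eta^2T/2.
\]
Let $f_c=\mb H_M\bm u_c$, viewed as a function on $[M]$. For uniform $h\in[M]$ we have $\E_hf_c(h)^2=\norm{\bm u_c}_2^2$.

\subsubsection{Windows and selections}
The Gabber--Galil graph on $M$ vertices is $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (\cite{GG}; see \cite[Section 8]{HLW}). For $A=2^i$, take its $24i$-th power. This multigraph has degree $A^{72}$. Its normalized nontrivial eigenvalues have absolute value at most $A^{-4}$, because $(5\sqrt2/8)^6<1/2$. The \emph{window} of $h$ at scale $A$ is the list $h^{(1)},\dots,h^{(A^{72})}$ of neighbors of $h$. For any $\varphi:[M]\to\R$, the average $\bar\varphi(h)$ of $\varphi$ over this window satisfies
\begin{equation}\label{eq:sampler}
\E_h\bar\varphi=\E_h\varphi,\qquad\operatorname{Var}_h\bar\varphi\le A^{-8}\,\E_h\varphi^2.
\end{equation}

A \emph{selection} at scale $A$ consists of a set of cells and, for each cell $c$ in the set, a sign $\xi_c$ and an index $g_c\in[A^{72}]$. It is \emph{full} if it uses every cell. A selection and a vertex $h$ define the linear form
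\[
\bm u\mapsto\sum_c\xi_cf_c(h^{(g_c)}),
\]
whose coefficients lie in $\{0,\pm1\}$. Every row of $\mb G$ is such a form.

\subsubsection{Sparse rows}
Fix a power of two $A_0\ge20/\eta^2$ such that
\[
(2/A)\ln(2\e A^{73}/\eta^2)\le\eta^2/2\qquad\text{for all }A\ge A_0.
\]
The \emph{scales} are the powers of two in $[A_0,T]$. For each scale put $t_A=\lceil T/A\rceil\le2T/A$. We include a row for every scale $A$, every $h$, and every selection of at most $t_A$ cells. For given $A$ and $h$, the number of these rows is at most
\[
(2\e A^{72}r/t_A)^{t_A}\le(2\e A^{73}/\eta^2)^{2T/A}\le\e^{\Lambda}.
\]

\subsubsection{Dense rows}
These use only the scale $A_0$. Let $Q=A_0^{72}$. For an array $F\in\R^{r\times Q}$, define
\[
|F_c|^2=\frac1Q\sum_{g=1}^QF_{c,g}^2,\qquad|F|^2=\sum_c|F_c|^2,\qquad\Phi(F)=\sum_c\min\{|F_c|^2,\eta^{-2}\}.
\]
The value of a full selection $\sigma$ on $F$ is $\sigma(F)=\sum_c\xi_cF_{c,g_c}$. The next lemma is a lower tail bound of Cram\'er type. It requires no assumption on how the energy is spread within a cell.

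\begin{lemma}\label{lem:tail}
If $\Phi(F)\ge(1+10\eta)r$, then a uniformly random full selection satisfies $\Pr\{\sigma(F)>(1+\eta)T\}\ge\e^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
Choose $a_c\in[0,1]$ so that the numbers $v_c=a_c^2|F_c|^2$ are at most $\eta^{-2}$ and sum to $(1+10\eta)r$. The variables $X_c=a_c\xi_cF_{c,g_c}$ are independent and symmetric, with variances $v_c$ and $|X_c|\le\sqrt Q/\eta$. Let $Y=\sum_cX_c$.

Order the cells by decreasing $a_c$. By Abel summation, $Y$ is a convex combination of $0$ and the partial sums of $\sum_c\xi_cF_{c,g_c}$. L\'evy's maximal inequality then gives the contraction bound \cite{Kahane}
\[
\Pr\{Y>(1+\eta)T\}\le2\Pr\{\sigma(F)>(1+\eta)T\}.
\]

Put $m_c(\theta)=\E\cosh(\theta X_c)\ge1+\theta^2v_c/2$ and $\psi=\sum_c\ln m_c$. Since $x\sinh x\ge2(\cosh x-1)$,
\[
\frac{m_c'(\theta)}{m_c(\theta)}\ge\frac2\theta\Big(1-\frac1{m_c(\theta)}\Big)\ge\frac{\theta v_c}{1+\theta^2v_c/2}.
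\]
For $0\le\theta\le\eta^2$, the denominator is at most $1+\eta^2/2$. On this interval, therefore,
\[
\psi'(\theta)\ge(1+9\eta)r\theta,\qquad\psi(\theta)\ge(1+9\eta)r\theta^2/2.
\]
In particular, some $\theta\in(0,\eta^2]$ has $\psi'(\theta)=(1+2\eta)T$.

Under the tilted law with density $\e^{\theta Y-\psi(\theta)}$, the $X_c$ remain independent. The sum $Y$ has mean $(1+2\eta)T$ and variance at most $rQ/\eta^2=o(T^2)$. It thus lies strictly between $(1+\eta)T$ and $(1+3\eta)T$ with tilted probability at least $1/2$. Undoing the tilt and minimizing the resulting quadratic in $\theta$,
\[
\Pr\{Y>(1+\eta)T\}\ge\tfrac12\e^{\psi(\theta)-(1+3\eta)T\theta}\ge\tfrac12\exp\Big(-\frac{(1+3\eta)^2}{1+9\eta}\Lambda\Big).
\]
As $(1+3\eta)^2<1+9\eta$, this is at least $2\e^{-\Lambda}$ for large $r$.
\end{IEEEproof}

Let $\mc N_Z$ be the set of arrays with entries in $\eta^3\mathbb Z$ and $\sum_{c,g}|F_{c,g}|\le ZQA_0r$. Up to scaling, this is the set of integer points of an $\ell_1$ ball of radius $O(r)$ in dimension $O(r)$. Hence $|\mc N_4|=2^{O(r)}$. There are also $2^{O(r)}$ full selections.

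Start with all $F\in\mc N_4$ that have $\Phi(F)\ge(1+10\eta)r$. Repeatedly choose the full selection whose value exceeds $(1+\eta)T$ on the largest number of remaining arrays, and remove those arrays. By Lemma~\ref{lem:tail}, each step removes at least an $\e^{-\Lambda}$ fraction. In time $2^{O(r)}$ we obtain a set $\mc C$ of $O(r\e^\Lambda)$ full selections such that
\begin{equation}\label{eq:code}
F\in\mc N_4\ \text{ and }\ \max_{\sigma\in\mc C}|\sigma(F)|\le(1+\eta)T\quad\Longrightarrow\quad\Phi(F)<(1+10\eta)r.
\end{equation}
We include a row for every $h$ and every $\sigma\in\mc C$. This completes $\mb G$, which has $O(rM\e^\Lambda)$ rows.

\subsection{Decoding algorithm for the sensing matrix}

Let $F(h)$ be the array with entries $f_c(h^{(g)})$, taken at scale $A_0$. Let $\tilde F(h)$ be its entrywise rounding to $\eta^3\mathbb Z$. For every full selection $\sigma$,
\begin{equation}\label{eq:round}
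|F(h)-\tilde F(h)|\le\eta^3\sqrt r,\qquad|\sigma(F(h))-\sigma(\tilde F(h))|\le\eta T/2.
\end{equation}
Let $\Pi$ project each row $F_c$ of an array onto the ball $\{|F_c|\le1/(2\eta)\}$. This projection is $1$-Lipschitz and the ball has diameter $1/\eta$, so
\begin{equation}\label{eq:clip}
|\Pi F-\Pi F'|^2\le\Phi(F-F').
\end{equation}
Thus $\Pi$ turns the truncated bound \eqref{eq:code} into a Euclidean one. The next lemma shows that $\Pi$ loses almost nothing in most cells.

\begin{lemma}\label{lem:clip}
Suppose that $\norm{\mb G\bm u}_\infty\le T$.
\begin{enumerate}
\item For every $h$, we have $\tilde F(h)\in\mc N_2$ and $\Phi(\tilde F(h))<(1+10\eta)r$.
\item There is a set $\mc B$ of at most $\eta r$ cells such that $\E_h|F_c(h)-\Pi F_c(h)|^2\le\eta^2$ for every $c\notin\mc B$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Divide the cells into at most $A_0/\eta^2$ batches of at most $t_{A_0}$ cells. The sparse rows show that $\sum_c\max_g|F_{c,g}(h)|\le T$ within each batch. The sum over all cells is therefore at most $A_0r$, and $\tilde F(h)\in\mc N_2$. The bound on $\Phi$ follows from \eqref{eq:round} and \eqref{eq:code}.

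For part 2, call a cell \emph{$A$-spiky} if $\Pr_h\{|f_c(h)|>A\}\ge A^{-3}$. By \eqref{eq:sampler} and Chebyshev's inequality, a random window at scale $A$ misses all such large values of an $A$-spiky cell with probability at most $A^{-5}\le1/2$. If $2t_A$ cells were $A$-spiky, some window would contain a large value in each of $t_A$ cells. A sparse row would then exceed $t_AA\ge T$. Hence the number of cells that are spiky at some scale is at most
\[
\sum_A4T/A\le8T/A_0\le\eta r/2.
\]

Write $f_c=f_c'+f_c''$, where $f_c'$ keeps the values of magnitude at most $A_0$, and split $F_c=F_c'+F_c''$ accordingly. The rows that select a single cell give $|f_c|\le T$ everywhere. So a cell that is spiky at no scale satisfies
\begin{equation}\label{eq:high}
\E_h|F_c''(h)|^2=\E_hf_c''(h)^2\le\sum_A(2A)^2A^{-3}\le8/A_0.
\end{equation}
For every cell, \eqref{eq:sampler} applied to $(f_c')^2$ gives
\begin{equation}\label{eq:low}
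\Pr\nolimits_h\big\{\big||F_c'(h)|^2-\E(f_c')^2\big|>1\big\}\le A_0^{-4}.
\end{equation}

Call a cell \emph{loud} if $\E(f_c')^2>1/(8\eta^2)$. By \eqref{eq:low}, a loud cell has $|\tilde F_c(h)|^2\ge1/(10\eta^2)$ for at least half of all $h$. Since $\Phi(\tilde F(h))\le2r$ for every $h$, at most $40\eta^2r\le\eta r/2$ cells are loud.

Let $\mc B$ consist of the spiky and the loud cells, and let $c\notin\mc B$. By \eqref{eq:low}, $F_c'(h)$ lies outside the ball with probability at most $A_0^{-4}$. Its distance from the ball is always at most $A_0$. Combining this with \eqref{eq:high},
\[
\E_h|F_c(h)-\Pi F_c(h)|^2\le16/A_0+2/A_0^2\le\eta^2.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sensing}]
For part 1, take $\mc B$ from Lemma~\ref{lem:clip}. By \eqref{eq:clip}, $|\Pi\tilde F(h)|\le(1+5\eta)\sqrt r$. Parseval's identity, \eqref{eq:round} and the triangle inequality give
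\[
\Big(\sum_{c\notin\mc B}\norm{\bm u_c}_2^2\Big)^{1/2}=\Big(\E_h\sum_{c\notin\mc B}|F_c(h)|^2\Big)^{1/2}\le(1+5\eta+\eta^3+\eta)\sqrt r.
\]
The square of the right side is at most $(1+17\eta)r$.

For part 2, the algorithm has four steps.

\emph{Step 1: recenter.} Find by linear programming a real $\bm v$ with $\norm{\bm y-\mb G\bm v}_\infty\le T/2$. Replace $\bm u$ by $\bm u-\bm v$ and $\bm y$ by $\bm y-\mb G\bm v$; the vector $\bm v$ is added back at the end. Now $\norm{\mb G\bm u}_\infty\le T$, so Lemma~\ref{lem:clip} applies and provides $\mc B$.

\emph{Step 2: list the local solutions.} For each $h$, enumerate the set $\mc L_h$ of arrays $F\in\mc N_2$ for which $\sigma(F)$ is within $(1+\eta)T/2$ of the outcome of row $(h,\sigma)$, for every $\sigma\in\mc C$. By Lemma~\ref{lem:clip} and \eqref{eq:round}, $\tilde F(h)\in\mc L_h$. The difference of two members of $\mc L_h$ satisfies the hypothesis of \eqref{eq:code}. By \eqref{eq:clip}, the set $\Pi\mc L_h$ has diameter at most $(1+5\eta)\sqrt r$.

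\emph{Step 3: take local centers.} Jung's theorem \cite{Jung} says that a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. The smallest ball enclosing a listed set can be approximated within a factor $1+\eta$ in polynomial time \cite{BC}. We thus find $\hat F(h)$ with
\[
|\hat F(h)-\Pi\tilde F(h)|\le(1+\eta)(1+5\eta)\sqrt{r/2}.
\]

\emph{Step 4: average and invert.} Each vertex $h'$ occurs exactly $Q$ times among all windows. Let $\hat f_c(h')$ be the average of the $Q$ entries $\hat F_{c,g}(h)$ with $h^{(g)}=h'$, and output $\hat{\bm u}_c=\mb H_M^{-1}\hat f_c$.

By Parseval's identity and convexity, $\norm{\hat{\bm u}_c-\bm u_c}_2^2\le\E_h|\hat F_c(h)-F_c(h)|^2$. Step 3, \eqref{eq:round} and Lemma~\ref{lem:clip} now give
\[
\Big(\sum_{c\notin\mc B}\norm{\hat{\bm u}_c-\bm u_c}_2^2\Big)^{1/2}\le(1+\eta)(1+5\eta)\sqrt{r/2}+(\eta^3+\eta)\sqrt r<(1+8\eta)\sqrt{r/2}.
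\]
The slack in the last inequality absorbs the finite precision used in computing $\Pi$. Finally, $(1+8\eta)^2\le1+17\eta$.
\end{IEEEproof}

\subsection{The complete pooling matrix and its decoder}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $\beta$ so small that $\mb R_1$ and $\mb R_2$ together have at most $(1+\epsilon/2)s_0$ rows. Lemma~\ref{lem:stage2} already gives the near-linear-time decoder of part 3. Let $\eta$ be small in terms of $\epsilon$, and put
\[
r=\big\lfloor2(1-\eta)\eta^{-4}\ln(s/d^2)\big\rfloor=\Theta(\log n),\qquad T=4d.
\]
The parameter $k$ of Theorem~\ref{thm:sensing} is then
\[
k=\frac{8d^2}{\Lambda}=\frac{(1+o(1))k_s}{1-\eta}=\Theta\Big(\frac{d^2}{\log n}\Big).
\]

\emph{Construction of $\mb R_3$.} Take the expander with $K=\lceil d^2\log n\rceil$, $\gamma=1/\log^2n$ and $\zeta=\eta(1-2\delta)/4$. Increase its $M$ to a power of four.

To assign cells, fix a prime $p\in[\log^3n,2\log^3n]$. Let $P_j$ be the polynomial over $\F_p$ whose coefficients are the binary digits of $j$. Consider the maps
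\[
\chi(j)=\big((a_1P_j(a_0)+a_2)\bmod p\big)\bmod r,\qquad a_0,a_1,a_2\in\F_p,\ a_1\ne0,
\]
whose values we identify with the cells. Under a random such map, two distinct items collide with probability at most $1/r+1/\log^2n$ \cite{CarterW}. If $w_c$ items of a set $U$ fall in cell $c$, it follows that
\[
\E_\chi\sum_c(w_c-|U|/r)^2\le|U|+|U|^2/\log^2n.
\]
By Cauchy--Schwarz, for large $n$,
\begin{equation}\label{eq:balance}
\E_\chi\max_{|\mc B|\le\eta r}\sum_{c\in\mc B}w_c\le\eta|U|+\sqrt{r|U|}+\frac{\sqrt r\,|U|}{\log n}\le2\eta|U|+r/\eta.
\end{equation}

A \emph{seed} is a pair $\omega=(i,\chi)$ of a layer and a map. There are $\polylog n$ seeds. Let $\mb B_\omega$ be the $0/1$ matrix that sends item $j$ to coordinate $\pi_i(j)$ of cell $\chi(j)$. The matrix $\mb R_3$ measures the signed matrices $\mb G\mb B_\omega$ for all $\omega$. Its number of rows is at most
\[
M\e^\Lambda\polylog n\le d^2n^{\zeta+o(1)}(s/d^2)^{1-\eta}\le s\,n^{\zeta-\eta(1-2\delta)+o(1)}=o(s).
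\]
The stack $\mb R$ of $\mb R_1,\mb R_2,\mb R_3$ therefore has at most $s$ rows. It is constructed in polynomial time because $r=O(\log n)$.

\emph{Detection.} Let $\bm z=\bm x-\bm x'$ satisfy $\norm{\mb R\bm z}_\infty\le2d$, and let $U=\supp\bm z$. Some outcome vector is consistent with both $\bm x$ and $\bm x'$, so Lemma~\ref{lem:stage2} gives $|U|\le128d^2\le K$. For every seed we have $\norm{\mb G\mb B_\omega\bm z}_\infty\le T$. An item of $U$ that is alone in its bucket and lies outside the exceptional cells contributes $1$ to the sum in part 1 of Theorem~\ref{thm:sensing}. Averaging over seeds with \eqref{eq:alone} and \eqref{eq:balance},
\[
(1-2\gamma-2\eta)|U|-r/\eta\le(1+17\eta)k.
\]
For small $\eta$, this proves part 1.

\emph{Decoding.} Let $\bm x^\circ$ be the estimate of Lemma~\ref{lem:stage2}, and now let $\bm z=\bm x-\bm x^\circ$. Subtracting the contribution of $\bm x^\circ$ from the outcomes gives $\mb G\mb B_\omega\bm z$ with noise at most $2d=T/2$. Apply part 2 of Theorem~\ref{thm:sensing} to obtain an estimate $\hat{\bm u}^\omega$ of $\mb B_\omega\bm z$, and let $\mc B_\omega$ be its exceptional set. Let $a_j^\omega$ be $x_j^\circ$ plus the entry of $\hat{\bm u}^\omega$ at the position of item $j$. Define
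\[
\vartheta(a)=\begin{cases}0,&a\le0,\\2a^2,&0\le a\le1/2,\\1-2(1-a)^2,&1/2\le a\le1,\\1,&a\ge1,\end{cases}
\qquad q_j=\E_\omega\,\vartheta(a_j^\omega),
\]
where the average is over all seeds. Since $2a^2+2(1-a)^2\ge1$, we have $|\vartheta(a)-x|\le2(a-x)^2$ for all real $a$ and $x\in\{0,1\}$.

Let $U$ be any set of at most $d^2$ items. Call $j\in U$ \emph{clean} for $\omega$ if its cell is outside $\mc B_\omega$ and no other item of $U\cup\supp\bm z$ shares its bucket. Clean items occupy distinct positions, and the true entry at the position of a clean item $j$ is $z_j$. So the sum of $|\vartheta(a_j^\omega)-x_j|$ over clean items is at most $(1+17\eta)k$. Every other item of $U$ contributes at most $1$. Since $|U\cup\supp\bm z|\le65d^2\le K$, inequalities \eqref{eq:alone} and \eqref{eq:balance} give
\begin{equation}\label{eq:votes}
\sum_{j\in U}|q_j-x_j|\le(1+17\eta)k+130\gamma d^2+2\eta|U|+r/\eta\le(1+18\eta)k+2\eta|U|.
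\end{equation}

Let $W=\{j:|q_j-x_j|>\sqrt\eta\}$. A subset of $W$ of size $\lceil2k/\sqrt\eta\rceil\le d^2$ would violate \eqref{eq:votes}, because $2(1-2\sqrt\eta)>1+18\eta$. Hence $|W|<2k/\sqrt\eta$, and \eqref{eq:votes} yields
\begin{equation}\label{eq:W}
\sum_{j\in W}|q_j-x_j|\le(1+6\sqrt\eta)k.
\end{equation}

The randomized decoder outputs $\hat x_j=0$ if $q_j\le\sqrt\eta$ and $\hat x_j=1$ if $q_j\ge1-\sqrt\eta$. Otherwise it draws $\hat x_j$ independently with mean $q_j$. Items outside $W$ are always correct. An item of $W$ is wrong with probability at most $|q_j-x_j|/(1-\sqrt\eta)$. By \eqref{eq:W}, the expected number of errors is at most $(1+8\sqrt\eta)k$. By Hoeffding's inequality on $W$, the number of errors exceeds its mean by $\sqrt\eta\,k$ with probability at most $\exp(-\eta^{3/2}k)$. For small $\eta$, this proves part 2.

The deterministic decoder rounds each $q_j$ to a nearest integer. Every wrong item lies in $W$ and has $|q_j-x_j|\ge1/2$. So \eqref{eq:W} bounds the number of errors by $2(1+6\sqrt\eta)k$, which completes part 3.
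\end{IEEEproof}

\section{Proofs of the Fundamental Limits}\label{sec:limits}

\subsection{Proof of Achievability (Lemma~\ref{lem:ach})}

If $\alpha>1$, use part 1 of Theorem~\ref{thm:main} with arbitrarily small $\epsilon$, and output any consistent data vector.

If $0<\alpha<1$, fix $\eta\in(0,\alpha)$ and apply Lemma~\ref{lem:stage1} to $n'=\lfloor(\alpha-\eta)n\rfloor$ of the items. For small $\beta$, this uses at most $s-1$ pools and makes $o(n)$ errors. Put the remaining items in one more pool, and assign all of them the majority value suggested by its outcome. This adds at most $(n-n')/2+d$ errors. Now let $\eta\to0$. If $\alpha=0$, the last pool alone suffices, with $n'=0$.

\subsection{Proof of Converse (Lemma~\ref{lem:conv})}

Fix a pooling matrix $\mb R$ with $s$ rows. Call a family of data vectors \emph{confusable} if $\norm{\mb R(\bm x-\bm x')}_\infty\le2d$ for every pair in it. In each row, the midpoint of the largest and the smallest count is then within $d$ of all the counts. So the adversary can produce the same outcomes for every member of the family. Suppose also that each of $m$ items is defective in exactly half of the members. Then every estimate has average distance at least $m/2$ from the family, and every decoder has worst-case expected error at least $m/2$. We construct such a family in each regime.

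\subsubsection{The case $\alpha<1$}
We use the entropy method of \cite{ER}. Fix $\eta\in(0,1-\alpha)$ and let $N=\lceil(\alpha+\eta)n\rceil$. With $h_2$ the binary entropy function, choose $\beta\in(0,1/2)$ such that $(1-h_2(\beta))(\alpha+\eta)>\alpha$. Put $P=\lceil1/(\beta\eta)\rceil$ and $\Delta=2d/P$.

We claim that any $N$ items support a vector $\bm z\in\{0,\pm1\}^n$ with $\norm{\bm z}_0>\beta N$ and $\norm{\mb R\bm z}_\infty\le\Delta$. Let $\bm X$ be a uniform binary vector on these items, and let $Y_i$ be a nearest integer to $(\mb R_i\bm X-\E\mb R_i\bm X)/\Delta$. Then $\E|Y_i|\le\mu:=\sqrt n/(2\Delta)+1/2$. Comparison with the distribution on $\mathbb Z$ proportional to $\e^{-|y|/\mu}$ gives
\[
H(Y_i)\le\log(\e(1+2\mu))=(1/2-\delta+o(1))\log n.
\]
Hence $H(Y_1,\dots,Y_s)\le(\alpha+o(1))n$. Some value of $(Y_1,\dots,Y_s)$ is therefore taken by more than $2^{h_2(\beta)N}$ vectors. They do not fit in a Hamming ball of radius $\beta N$, so the difference of two of them proves the claim.

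Apply the claim repeatedly to unused items, until fewer than $N$ remain. This gives at most $P$ vectors $\bm z_1,\bm z_2,\dots$ with disjoint supports and total weight $m>n-N$. Let $\bm x^0$ be the indicator of their negative entries. The data vectors $\bm x^0+\sum_{i\in I}\bm z_i$, over all index sets $I$, are confusable. Each of the $m$ items is defective in half of them, and two of them are at distance $m$. Letting $\eta\to0$ proves both assertions.

\subsubsection{The case $\alpha>1$}
Here $s/d^2\ge n^{\Omega(1)}$. Fix $\eta\in(0,1/2)$ and a power of two $J=2^j\ge2$, and put
\[
w=\lfloor2(1-\eta)^4k_s/J\rfloor,\qquad k=wJ/2.
\]
Choose disjoint blocks $I_b$ of $w$ items, one for each nonzero $b\in\F_2^j$. This is possible because $k_s=o(n)$. For $a\in\F_2^j$, read the inner product $\langle a,b\rangle$ as an integer in $\{0,1\}$. For $a\ne a'$, the coefficient $c_b^{a,a'}=\langle a,b\rangle-\langle a',b\rangle$ is nonzero for exactly $J/2$ values of $b$.

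We will find signs $\sigma_l\in\{\pm1\}$ on the items of the blocks such that
\begin{equation}\label{eq:goal}
\Big|\sum_bc_b^{a,a'}\sum_{l\in I_b}R_{il}\sigma_l\Big|\le2d\qquad\text{for all rows $i$ and all }a\ne a'.
\end{equation}
Given such signs, set $x_l^{(a)}=(1-\sigma_l)/2+\langle a,b\rangle\sigma_l$ for $l\in I_b$, and $x_l^{(a)}=0$ elsewhere. These $J$ data vectors are confusable and have pairwise distance $k$. Each of the $(J-1)w$ items is defective in half of them, so $e^*\ge(1-1/J)k$. Letting $\eta\to0$ and $J\to\infty$ then proves both assertions.

\emph{A fractional solution.} For each triple $(i,a,a')$, let $\bm g$ have entry $c_b^{a,a'}(2R_{il}-1)$ at $l\in I_b$. This indexed family $\mc G$ has at most $sJ^2$ members and is closed under negation. Each member has $k$ nonzero entries, all $\pm1$, and its support is a union of blocks. Put
\[
T=4(1-\eta)d,\qquad\theta=\frac{T}{(1+\eta)k},\qquad\mu=\frac{(1+\eta)\theta^2}2.
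\]
Consider the polytope of vectors $\bm z\in[-1,1]^{(J-1)w}$ that sum to zero on every block and satisfy $\bm g\cdot\bm z\le T$ for all $\bm g\in\mc G$. Let $\bm z$ minimize, over this polytope,
\[
\Psi(\bm z)=\sum_{\bm g\in\mc G}\Psi_{\bm g}(\bm z),\qquad\Psi_{\bm g}(\bm z)=\exp\Big(\theta\,\bm g\cdot\bm z-\mu\sum_{l\in\supp\bm g}z_l^2\Big).
\]
Then $\Psi(\bm z)\le\Psi(\bm0)\le sJ^2$. Call $\bm g$ \emph{tight} if $\bm g\cdot\bm z=T$. A tight $\bm g$ has
\[
\ln\Psi_{\bm g}(\bm z)\ge\theta T-\mu k=\frac{T^2}{2(1+\eta)k}\ge\frac{\ln(s/d^2)}{(1+\eta)(1-\eta)^2}\ge(1+\eta)\ln(s/d^2).
\]
So the number $t$ of tight constraints is at most $J^2d^2(s/d^2)^{-\eta}\le d^2n^{-\Omega(1)}$.

\emph{Few coordinates are fractional.} Suppose that a block $I_b$ has $f$ coordinates with $|z_l|<1$. Let $V$ be the space of vectors supported on these coordinates and orthogonal to the all-ones vector, to $\bm z$, and to every tight $\bm g$. Then $\dim V\ge f-t-2$. Small moves in either direction along a unit vector $\bm v\in V$ stay in the polytope. The second derivative of $\Psi$ along $\bm v$ is therefore nonnegative:
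\[
\sum_{\bm g:\ I_b\subseteq\supp\bm g}\Psi_{\bm g}(\bm z)\big(\theta^2(\bm g\cdot\bm v)^2-2\mu\big)\ge0.
\]
The sum has at least one term. Add these inequalities over an orthonormal basis of $V$, and use $\sum_{\bm v}(\bm g\cdot\bm v)^2\le f$. We get $f\ge(1+\eta)\dim V$, and hence $f\le(1+1/\eta)(t+2)$. The total number $f_*$ of fractional coordinates is thus at most $d^2n^{-\Omega(1)}$.

\emph{Rounding.} The block sums of $\bm z$ vanish. So the expression in \eqref{eq:goal}, evaluated at $\bm z$, equals $|\bm g\cdot\bm z|/2\le2(1-\eta)d$. Round the fractional coordinates independently to signs with means $z_l$. By Hoeffding's inequality, a given expression changes by more than $\eta d$ with probability at most $2\exp(-\eta^2d^2/(2f_*))\le\exp(-n^{\Omega(1)})$. There are polynomially many expressions, so some rounding satisfies \eqref{eq:goal}. This completes the proof of Lemma~\ref{lem:conv}.

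\section{Discussion, Conclusion, and Future Work}\label{sec:end}

\subsection{Discussion}

The sensing matrix of Theorem~\ref{thm:sensing} works for arbitrary real arrays, and binary data enter only in the embedding and the final rounding. Its two kinds of rows have separate roles. The sparse rows rule out rare large Fourier coefficients in the residual, so that a constant number of samples represents a cell. The dense rows then determine the constant, in a dimension small enough for enumeration. The price is a running time whose exponent is very large when $\epsilon$ is small. We do not claim that this decoder is practical.

\subsection{Conclusion}

Under adversarial noise of size $d=\Theta(n^\delta)$, the minimax error of non-adaptive QGT decreases linearly with the number of pools up to $s_0$. Beyond that point it equals $(8+o(1))d^2/\ln(s/d^2)$ for every polynomial budget. Requiring the design to be explicit and the decoder to run in randomized polynomial time changes neither leading constant.

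\subsection{Future work}
\begin{enumerate}
\item Our deterministic polynomial-time decoder loses a factor of two. We do not know whether this loss can be removed.
\item It is open whether $(1+\epsilon)k_s$ errors can be reached in time nearly linear in $n+s$.
\item Theorem~\ref{thm:limit} does not describe the critical range $s=(1+o(1))s_0$.
\item We have not treated the sparse problem of \cite{LW}, in which at most $n^\lambda$ items are defective.
\end{enumerate}

\end{document}
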